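# Separating the Bellman and Value Penalties at Low Temperature: Query Bounds for Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for bilevel reinforcement learning (RL) enforce follower optimality through a value penalty or a Bellman penalty. Both come with $\tilde O(\lambda\varepsilon^{-2})$ guarantees whose constants grow as the entropy weight $\tau$ decreases. We ask whether this growth is necessary, for affine rewards and a fixed discount, with no bound on the dimension.

For the Bellman penalty, every deterministic algorithm needs $\tilde\Omega(1/(\tau\varepsilon))$ policy-evaluation queries, provided $\lambda/\varepsilon\gtrsim\log^{5/2}(1/(\tau\varepsilon))$. The same holds for randomized algorithms if answers may carry inverse-polynomial errors. An $O(\lambda/(\tau\varepsilon^2))$ upper bound matches the exponent of $\tau$.

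For the value penalty, $\mathrm{poly}(\lambda,1/\varepsilon)\log^3(2/\tau)$ queries suffice, when stationarity is measured at stepsize $1/\lambda$ or the policy block is measured by its linearized gap. Under either criterion the two penalties are exponentially separated.

## 1 Introduction

In bilevel RL a leader chooses a parameter $x$ that shapes an MDP, and a follower responds with an optimal policy. Entropy regularization with weight $\tau$ makes this response unique and differentiable. It also changes the follower's problem, so one would often like $\tau$ to be small.

Shen, Yang and Chen [2] replace the follower's optimality constraint by a value or Bellman penalty with weight $\lambda$. The single-loop method PBRL-SL [1] builds on the Bellman penalty and reports $\tilde O(\lambda\varepsilon^{-2})$ iterations. That paper treats the value penalty as a parallel case, and lists the loss in its constants as $\tau\to0$ among its limitations.

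The loss could come from the analysis, the one-step tracker, or the penalized problem itself. We show that the Bellman-penalized problem already forces it. For affine rewards, a fixed discount and projected-gradient stationarity at stepsize $1/\lambda$, we prove the following query bounds.

| Penalty | Lower bound, if $\lambda/\varepsilon\gtrsim\log^{5/2}\frac1{\tau\varepsilon}$ | Upper bound |
|---|---|---|
| Bellman | $\tilde\Omega(\tau^{-1}\varepsilon^{-1})$ | $O(\lambda\tau^{-1}\varepsilon^{-2})$ |
| Value | – | $O(\lambda^4\varepsilon^{-5}+\lambda^2\varepsilon^{-2}\log^3\frac2\tau)$ |

For fixed $\lambda$ and $\varepsilon=\log^{-3}(1/\tau)$, the Bellman penalty therefore costs $\tilde\Theta(1/\tau)$ queries, while the value penalty costs polylogarithmically many.

The lower bound applies to every deterministic algorithm built from the evaluations that PBRL-SL uses. It survives known transitions and exact best responses, so no tracker or inner loop avoids it. The hard MDPs have four states and a linear leader loss.

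## 2 Related Works

**Penalty-based bilevel RL.** The two penalties and the double-loop algorithm are from [2], and [1] replaces the inner loop by a tracker. Zeng et al. [3] analyze a single-loop penalty method with decaying temperature. These results are upper bounds. We know of no earlier lower bound for the Bellman penalty, and no separation between the two penalties.

**Lower bounds for stationarity.** We use resisting oracles [4] and the zero-chain idea of Carmon et al. [5]. Their chain of length $T$ has gradients as large as $\varepsilon\sqrt T$. The penalized objective is $O(\lambda)$-Lipschitz in $x$ at every temperature, so a direct embedding stops at $T=O(\lambda^2/\varepsilon^2)$.

Kornowski and Shamir [6] show that near-stationarity is intractable for general Lipschitz functions. For the weaker Goldstein notion, logarithmic dependence on smoothness suffices [7]. These results concern local oracles. Our hard functions must be differences of soft values, and the algorithm sees the value of every action.

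**Two-sided queries.** Policy evaluation multiplies the reward features by a vector on either side. The closest lower bound in this model is $\tilde\Omega(\varepsilon^{-2/3})$ for matrix games [8]. From it we take the idea of choosing both factors of a hidden matrix orthogonally to past queries.

**Other ingredients.** Our counters use the indexing of Fenwick trees [9]. The value-penalty algorithm combines proximally guided subgradient steps [10] with recursive regularization [11]. It serves as the comparison, and the main contribution is the lower bound.

## 3 Methodology

### 3.1 Preliminaries and Notation

Consider a finite MDP with discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$ and a full-support initial distribution $\rho$. Action sets may depend on the state. The regularizer is $\tau h$, with $h$ the negative entropy and $\tau\in(0,1]$.

Policies form a product of simplices $Y$, and $x$ ranges over a compact convex set $X$. We write $V^\pi_x,Q^\pi_x$ for regularized values and $V^\star_x,Q^\star_x,\pi^\star(x)$ for their optimal versions. Unmarked norms are Euclidean.

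### 3.2 Penalty functions and standard facts

The penalties of [2] are
$$p_{\rm val}(x,y)=V^\star_x(\rho)-V^y_x(\rho),\qquad p_{\rm bel}(x,y)=\mathbb E_{s\sim\rho}\big[V^\star_x(s)-\langle y_s,Q^\star_x(s,\cdot)\rangle+\tau h(y_s)\big].$$
Let $F=f+\lambda p$, where $f$ is the leader's loss and $\lambda\ge1$. Put $L=\lambda H^3/\tau$ and fix a stepsize $\alpha\in[1/L,1/\lambda]$. For $y$ with positive entries, define
$$G=(G^x,G^y)=\alpha^{-1}\Big((x,y)-\mathrm{Proj}_{X\times Y}\big((x,y)-\alpha\nabla F(x,y)\big)\Big).$$

We use two criteria.

- A point is **$\varepsilon$-stationary** if $\|G\|\le\varepsilon$, as in [1].
- It is **$\varepsilon$-gap-stationary** if $\|G^x\|\le\varepsilon$ and $\max_{y'\in Y}\langle\nabla_yF,y-y'\rangle\le\varepsilon$.

**Fact 1 (Soft values).** *Suppose the transitions are fixed and the rewards are affine and 1-Lipschitz in $x$. Then $V^\star_x(s)$ and $Q^\star_x(s,a)$ are convex, $H$-Lipschitz and $H^3/\tau$-smooth in $x$.*

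Indeed, they are maxima of $H$-Lipschitz affine functions. Differentiating the soft Bellman equation twice gives
$$\nabla^2V^\star(s)=\tau^{-1}\mathrm{Cov}_{a\sim\pi^\star}\big(\nabla Q^\star(s,a)\big)+\gamma\,\mathbb E\,\nabla^2V^\star(s'),$$
which yields the smoothness bound.

**Fact 2 (Projections).** *Let $x$ lie in a closed convex set, let $x^+=\mathrm{Proj}(x-\alpha w)$, and let $G(w)=(x-x^+)/\alpha$. Then $G$ is 1-Lipschitz in $w$, $\|G\|$ is nonincreasing in $\alpha$, and $\alpha\|G\|^2\le\langle w,x-x^+\rangle$ [12]. If the set is a centered ball of radius $r$ and $\langle w,x\rangle\ge-(1-\beta)r\|w\|$, then*
$$\|G(w)\|\ge\tfrac\beta3\min\{\|w\|,\,r/\alpha\}.\tag{1}$$

For (1), take $x'=-rw/\|w\|$. The projection inequality gives $\langle w,x^+-x'\rangle\le2r\|G\|$. Hence $\beta r\|w\|\le\langle w,x-x'\rangle\le(2r+\alpha\|w\|)\|G\|$.

**Fact 3 (Proximal subproblems).** *Let $\varphi$ be convex and $M$-Lipschitz, and let $c\in X$. With $\lceil16M^2/(\mu r)^2\rceil$ gradients one can minimize $\varphi+\frac\mu2\|\cdot-c\|^2$ over $X$ to value error $\mu r^2/2$, and hence to distance $r$.*

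The minimizer lies within $M/\mu$ of $c$, where the objective is $2M$-Lipschitz. On that set, $T$ projected subgradient steps give error at most $8M^2/(\mu(T+1))$ [13, Theorem 3.9].

### 3.3 Why the penalties differ: intuition first

For fixed $y$, the value penalty is convex in $x$. The Bellman penalty equals $\langle\rho-\gamma\rho P_y,V^\star_x\rangle$ plus an affine function, where $P_y$ is the state transition matrix. These weights can have both signs, so the Bellman penalty can contain a difference of two log-sum-exp functions.

We make this difference run a binary counter. Each increment requires a new hidden direction, and the gradient stays large until the counter ends. Only logarithmically many digits are active at once, so a long counter has a small Lipschitz constant. Decoy actions prevent the algorithm from reading off later directions.

### 3.4 Assumptions

**Assumption 3.1 (Instances).** *Transitions do not depend on $x$. Rewards are $r_x(s,a)=r_0(s,a)+\langle\phi(s,a),x\rangle$ with $\|\phi(s,a)\|\le1$. The loss $f:Y\to[0,1]$ is continuously differentiable.*

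Thus $F\ge0$ and $F(x,\pi^\star(x))\le1$.

**Assumption 3.2 (Queries).** *The algorithm knows everything except $\phi$. A query consists of $x\in X$, any policy $\pi$, and signed weights $\nu$ with $\|\nu\|_1\le1$. It returns the table $Q^\pi_x$ and the vector $\sum_{s,a}\nu(s,a)\nabla_xQ^\pi_x(s,a)$. Other computation is free.*

An iteration of PBRL-SL makes two queries. Let $P^\pi$ be the state-action transition matrix. Since $Q^\pi_x=(I-\gamma P^\pi)^{-1}r_x$ plus a known term, an answer is equivalent to
$$r_x\quad\text{and}\quad\sum_{s,a}\nu'(s,a)\phi(s,a),\qquad \nu'=(I-\gamma P^\pi)^{-\top}\nu,\quad\|\nu'\|_1\le H.\tag{2}$$
So one query determines $\pi^\star(x)$ and $F(x,\cdot)$, and a second gives $\nabla_xF(x,y)$, for either penalty.

**Assumption 3.3 (Range, for the lower bound only).** *Fix $\gamma$ and an integer $\kappa\ge1$, and let $\iota=\log(1/(\tau\varepsilon))$. We assume $\varepsilon\le c$ and $\lambda/\varepsilon\ge C\iota^{5/2}$, for suitable $c,C>0$ depending only on $\gamma,\kappa$.*

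### 3.5 The hard instances

Throughout, $m$ is sufficiently large in terms of $\gamma,\kappa$. Set
$$n=2^m,\quad N=n^{2\kappa+6},\quad\sigma=(2\kappa+16)m,\quad\eta=\tfrac1{20m},\quad\ell=300m^2\sigma,\quad R=16\ell n.$$
In particular, $Ne^{-\sigma}\le n^{-10}$.

**The tree.** The leaves are $0,\dots,n-1$. The level $j(v)$ of $v\in\{1,\dots,n\}$ is the largest $j$ with $2^j\mid v$. A node $v<n$ of level $j$ has the block of leaves
$$B_v=B_v^0\cup B_v^1,\qquad B_v^0=[v-2^j,v),\quad B_v^1=[v,v+2^j).$$
Each leaf lies in one block of each of the $m$ levels.

The *keys* of a leaf $t$ are $K(t)=\{v:t\in B_v^1\}$. They are the nonzero numbers obtained by zeroing some number (possibly none) of the lowest binary digits of $t$. Put $\ell_v=\ell(2+1/m)^{j(v)}$. Geometric summation gives
$$\sum_{w\in S}\ell_w\le\Big(1-\frac1{2m}\Big)\ell_v,\qquad 3\Big(\sum_{w=1}^n\ell_w^2\Big)^{1/2}\le7\ell n,\tag{3}$$
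where $S$ is any set of nodes with distinct levels below $j(v)$.

We define two counters, each of the form $\Phi=W_+-W_-$.

**Counter I.** Let $k=\lceil\log_2(2m)\rceil$. Let $\mathcal T$ consist of the leaves whose binary expansion has no 1 after a run of $k$ consecutive 1s. Then $|\mathcal T|\ge n(1-m2^{-k})\ge n/2$, and $K(t)\subset\mathcal T$ for $t\in\mathcal T$.

The coordinates of $z$ are $(\mathcal T\setminus\{0\})\cup\{n\}$, and $t^+$ is the first coordinate after $t$. Set $\Gamma=3\sqrt m$, $W_+=0$ and $W_-=\log\sum_{t\in\mathcal T}e^{S_-(t)}$, where
$$S_-(t)=\sum_{v\in K(t)}(z_v-\ell_v)+\log\big(1+e^{\eta(z_{t^+}+2\ell_{t^+})}\big).$$
If $t^+$ has level $j>k$, then $t=t^+-2^{j-k}$: this number is in $\mathcal T$, and every number between it and $t^+$ has a 1 after its run. Hence, for $t\ge1$,
$$\ell_{t^+}\le(2+1/m)^k\ell_t\le5m\,\ell_t.\tag{4}$$

**Counter II.** The coordinates are $1,\dots,n$, and $t^+=t+1$. Set $\Gamma=22m^{3/2}$, $\Lambda=20\sqrt m$ and $J_v=B_v+1$. Let $\mathcal D_v$ consist of the vectors $a\in n^{-1}\mathbb Z^n$ supported on $J_v$ with $\|a\|\le\Lambda$. Define the *barrier*
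$$\psi_v(z)=\log\sum_{a\in\mathcal D_v}\exp\Big(\langle a,z\rangle-\sum_w3\ell_w\max(a_w,0)-\sigma|\mathrm{supp}\,a|\Big).$$
Let $W_\pm=\log\sum_{t=0}^{n-1}e^{S_\pm(t)}$, where
$$S_+(t)=\sum_{v\in K(t)}(z_v-2\ell_v)+\sum_{v:\,t\in B_v}\psi_v(z),$$
$$S_-(t)=\sum_{v\in K(t)}(z_v-\ell_v)+\log(1+e^{\eta z_{t+1}}).$$

For either counter, $\mu_\pm$ denotes the distribution on leaves proportional to $e^{S_\pm}$.

**Terms and items.** Expand each $e^{W_\pm}$ as a finite sum $\sum_ie^{\langle a_i,z\rangle-b_i}$. All slopes satisfy $\|a_i\|\le\Gamma-1$.

We identify a term $i$ with a set of *items*. Each item has an index, a vector and a price. The vectors sum to $a_i$ and the prices sum to $b_i$.

- Each key $v\in K(t)$ gives an item with index $v$, vector $e_v$, and price $2\ell_v$ in $W_+$ or $\ell_v$ in $W_-$.
- Each nonzero entry $a_v$ of the vector chosen in a barrier $\psi_u$ gives an item tagged by $u$. It has index $v$, vector $a_ve_v$ and price $\sigma+3\ell_v\max(a_v,0)$.
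- A leaf $t$ has two terms in $W_-$. In the second, the item of index $t$ has vector $e_t+\eta e_{t^+}$, and in Counter I its price is lowered by $2\eta\ell_{t^+}$. For $t=0$, this adjustment is a single item of index 0.

There are at most $n^4$ possible items. By (4), every item of positive index has price at least $\sigma$. Let $a_{i,v}$ be the sum of the vectors of index $v$ in term $i$. It lies in $\mathrm{span}(e_v,e_{v^+})$, with $e_0=e_{n^+}=0$, and has norm at most $\Gamma$.

**Masks.** Let $I_i$ be the set of positive indices in term $i$. Replace the term by copies $(i,\omega)$, one for each $\omega\in[N]^{I_i}$.

A *mask* assigns to each coordinate $v$ a label $\omega_v^\star\in[N]$ and a vector $\chi_v\in\mathbb R^N$. We require $\chi_v(\omega^\star_v)=1$ and all other entries at most $n^{-2}$ in absolute value. Define
$$\tilde a_{i,\omega}=a_{i,0}+\sum_{v\in I_i}\mathbf 1\{\omega_w=\omega_w^\star\text{ for all }w\in I_i,\ w<v\}\,\chi_v(\omega_v)\,a_{i,v}.\tag{5}$$
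Let $\tilde W_\pm=\log\sum_{i,\omega}e^{\langle\tilde a_{i,\omega},z\rangle-b_i}$ and $\tilde\Phi=\tilde W_+-\tilde W_-$.

**The MDP.** Let $U$ have orthonormal columns $u_v$, and write $z=U^\top x/(\tau\Gamma)$.

For Counter I, $X$ is a product of centered balls, one of radius $2\ell_v\tau\Gamma$ for each coordinate $v$, and $u_v$ lies in the corresponding block. For Counter II, $X$ is the centered ball of radius $3R\tau\Gamma$. In both cases $\|z\|\le3R$.

There are four states.

- At $s_0$, actions $+$ and $-$ lead to $s_+$ and $s_-$, with rewards $8\gamma\tau\Gamma R$ and $0$.
- At $s_\pm$, the actions are the copies in $\tilde W_\pm$, with rewards $\langle U\tilde a_{i,\omega},x\rangle/\Gamma-\tau b_i$.
- At $s_\circ$ there is one action, with reward $0$.

From $s_\pm$ and $s_\circ$ the next state is drawn from $\rho$, so every policy gives an irreducible chain. Set
$$f(y)=y(+\mid s_0),\qquad\rho(s_0)=\rho_0=\frac{10^6m^{5/2}\varepsilon}{\gamma\lambda},\qquad\rho(s_\pm)=\frac{\varepsilon}{4\lambda},$$
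and put the remaining mass on $s_\circ$.

Finally, take the largest $m$ with $15\gamma\lambda\rho_0\tau\Gamma R\le1/2$. The left side is a constant times $\tau\varepsilon m^62^m$ for Counter I and $\tau\varepsilon m^72^m$ for Counter II. Under Assumption 3.3, $m$ is large, $m\le2\iota$ and $\rho_0\le1/2$. By maximality the left side is at least $1/8$, so
$$n=\Omega\big(1/(\tau\varepsilon\iota^7)\big),\qquad\lambda\tau\Gamma R\ge1/120.\tag{6}$$

### 3.6 Main results

In Counter I, call $v$ *saturated* if $z_v\ge(2-\eta)\ell_v$.

**Lemma 1 (Counter I keeps moving).** *Suppose $|z_v|\le2\ell_v$ for all $v$, and $n$ is unsaturated. Then some unsaturated $v$ has $\partial_vW_-(z)\ge\eta/4$.*

*Proof.* Let $t$ be the largest leaf in $\mathcal T$ whose keys are all saturated.

For a leaf $s<t$ in $\mathcal T$, take $v$ with $s\in B_v^0$ and $t\in B_v^1$. Then $v$ is saturated. Also $s^+\le v$, so $s^+$ has level at most $j(v)$. By (3),
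$$S_-(v)-S_-(s)\ge(1-\eta)\ell_v-\Big(1-\frac1{2m}\Big)\ell_v-1-4\eta\ell_v\ge\sigma.$$
So the leaves before $t$ have total mass at most $ne^{-\sigma}\le1/4$.

Each leaf $s>t$ in $\mathcal T$ lies in $B_v^1$ for one of at most $m$ nodes $v\in\mathcal T$ with $t\in B_v^0$. Such a node has $v>t$ and $K(v)\setminus\{v\}\subset K(t)$, so it is unsaturated by maximality of $t$. Taking $s=t^+$ shows that $t^+$ is one of these nodes or equals $n$.

If $\mu_-(t)\ge1/2$, then $\partial_{t^+}W_-\ge\eta/4$, because $z_{t^+}+2\ell_{t^+}\ge0$. Otherwise one of these nodes has $\partial_vW_-\ge\mu_-(B_v^1)\ge1/(4m)$. □

For Counter II, let $\xi$ be $z$ minus its projection onto the box $\prod_w[0,3\ell_w]$. Put $d_v=\|\xi_{J_v}\|$.

**Lemma 2 (Barriers).** *We have*
$$\max\{0,(\Lambda-1)d_v-\sigma|J_v|\}\le\psi_v\le\Lambda d_v+1.$$
*Moreover, $\partial_w\psi_v\le1/n$ if $z_w\le3\ell_w$, and $\partial_w\psi_v\ge-1/n$ if $z_w\ge0$.*

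*Proof.* We have $a_wz_w-3\ell_w\max(a_w,0)\le a_w\xi_w$, with equality if $a_w=0$ or $a_w\xi_w>0$. The upper bound follows from
$$\sum_ae^{-\sigma|\mathrm{supp}\,a|}\le(1+2\Lambda ne^{-\sigma})^n\le e.$$
For the lower bounds, use $a=0$, or round $\Lambda\xi_{J_v}/d_v$ toward zero. The rounding error has norm at most 1.

If $z_w\le3\ell_w$, zeroing a positive $a_w$ raises the exponent by at least $\sigma$. This map on $\mathcal D_v$ is at most $\Lambda n$-to-one. Thus $\partial_w\psi_v\le\Lambda^2ne^{-\sigma}\le1/n$. Negative entries are handled in the same way. □

**Lemma 3 (Counter II keeps moving).** *If $z_n\le3\ell_n$, then $\|\nabla\Phi(z)\|\ge\eta/10$. If $\|z\|\ge R$, then $\langle\nabla\Phi(z),z\rangle\ge\|z\|$.*

*Proof.* Let $\mathrm{sig}(u)=1/(1+e^{-u})$ and $B^1_n=\emptyset$. Then
$$\partial_v\Phi=\mu_+(B_v^1)-\mu_-(B_v^1)-\eta\,\mu_-(v-1)\,\mathrm{sig}(\eta z_v)+\sum_u\mu_+(B_u)\,\partial_v\psi_u.\tag{7}$$
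The first three terms form a vector of norm at most $3\sqrt m$, and $\sum_u\mu_+(B_u)=m$.

Suppose $\|\nabla\Phi\|<\eta/10$. We walk down the tree from the root, keeping the mass of the current block close to 1 under both $\mu_+$ and $\mu_-$. Let $v$ be the current node, with $\mu_+(B_v)\ge1/2$, and put $b=\sigma|J_v|$.

*Step 1: $d_v\le b/\sqrt m$.* Suppose not, and let $\hat\xi=\xi_{J_v}/d_v$. Convexity and Lemma 2 give
$$\langle\nabla\psi_v,\hat\xi\rangle\ge\frac{\psi_v(z)-\psi_v(z-\xi_{J_v})}{d_v}\ge\Lambda-1-\frac{b+1}{d_v}\ge17\sqrt m.$$
By the sign bounds in Lemma 2, every barrier has derivative at least $-1/\sqrt n$ along $\hat\xi$. Hence
$$\langle\nabla\Phi,\hat\xi\rangle\ge8\sqrt m-3\sqrt m-m/\sqrt n>1,$$
a contradiction.

*Step 2: comparing the two halves.* On $B_v$, discard the keys of level above $j(v)$ and the barriers of level at least $j(v)$. These contribute equally to all its leaves. What remains is
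$$S_+(t)=\mathbf 1_{t\in B_v^1}(z_v-2\ell_v)+Z_t-T_t+\Psi_t,\qquad S_-(t)=\mathbf 1_{t\in B_v^1}(z_v-\ell_v)+Z_t+E_t.$$
Here $Z_t$ and $T_t$ sum $z_w-\ell_w$ and $\ell_w$ over the lower keys of $t$. The term $\Psi_t$ sums its lower barriers, and $E_t=\log(1+e^{\eta z_{t+1}})\ge0$.

Only coordinates in $J_v$ appear. Step 1 and (3) therefore give
$$0\le T_t\le\Big(1-\frac1{2m}\Big)\ell_v,\qquad Z_t\le2T_t+b,\qquad0\le\Psi_t\le21mb.$$
For $s\in B_v^0$, the level of $s+1$ is at most $j(v)$, so $E_s\le\ell_v/(4m)+b$.

Since $\ell_v\ge150m^2b$, for all $s\in B_v^0$ and $t\in B_v^1$ we obtain
$$(S_--S_+)(t)-(S_--S_+)(s)\ge\frac{\ell_v}{4m}-22mb\ge2\sigma.$$
Exponentiating and summing over $s,t$ gives
$$\mu_+(B_v^1)\,\mu_-(B_v^0)\le n^{-2}.\tag{8}$$

If $z_v>3\ell_v$, the leaf $v$ has reduced scores $S_+(v)\ge\ell_v$ and $S_-(v)\ge2\ell_v$. The same bounds then give $S_\pm(v)-S_\pm(s)\ge2\sigma$ for all $s\in B_v^0$. In that case $\mu_\pm(B_v^0)\le1/n$.

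*Step 3: choosing a half.* If $z_v>3\ell_v$, move to $B_v^1$. Otherwise (7) and Lemma 2 give
$$\mu_-(B_v^1)+\eta\,\mu_-(v-1)\,\mathrm{sig}(\eta z_v)\le\mu_+(B_v^1)+\eta/10+m/n.\tag{9}$$
If $\mu_-(B_v^0)\le1/n$, move to $B_v^1$, using (9) to bound $\mu_+(B_v^1)$ from below. If not, (8) gives $\mu_+(B_v^1)\le1/n$. The left side of (9) is then at most $\eta/8$, and we move to $B_v^0$.

In every case, the smaller of the two masses drops by at most $\eta/8$.

*Step 4: the last leaf.* After $m$ moves we reach a leaf $t$ with $\mu_\pm(t)\ge1-m\eta/8\ge1/2$. Either the walk chose $B^0_{t+1}$ at node $t+1$, or $t+1=n$ and (9) applies with $B_n^1=\emptyset$. In both cases
$$\mu_-(t)\,\mathrm{sig}(\eta z_{t+1})\le1/8.$$
Step 1 at the last node gives $z_{t+1}\ge-2\sigma/\sqrt m$, so $\mathrm{sig}(\eta z_{t+1})\ge1/3$. The product is then at least $1/6$, a contradiction. This proves the first claim.

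For $\|z\|\ge R$, convexity, Lemma 2 and (3) give
$$\langle\nabla W_+,z\rangle\ge\psi_{n/2}(z)-W_+(0)\ge(\Lambda-1)(\|z\|-7\ell n)-\sigma n-2m\ge9\sqrt m\,\|z\|.$$
Since $\|\nabla W_-\|\le2\sqrt m$, the second claim follows. □

**Lemma 4 (Decoys are negligible).** *For either counter and any mask, $\|\tilde a_{i,\omega}\|\le\Gamma$. For $\|z\|\le3R$,*
$$\|\nabla\tilde\Phi-\nabla\Phi\|\le1/n,\qquad|\tilde\Phi|\le7\Gamma R.$$

*Proof.* We first check that deleting all items of index at least $v\ge1$ from a term leaves another term. Let $t'$ be the largest element of $K(t)\cup\{0\}$ below $v$. The remaining keys are $K(t')$.

In $W_-$, any deletion removes the special item of index $t$. In $W_+$, suppose an item of barrier $u$ remains. Then $\min B_u<v$ and $\min B_u\in K(t)\cup\{0\}$. Hence $\min B_u\le t'\le t$, so $t'\in B_u$. Finally, $\mathcal D_u$ is closed under zeroing entries.

The copy of $i$ with all labels correct has slope $a_i$. Any other copy has a first wrong label, say at $v$. Its slope is $a_{i'}+\chi_v(\omega_v)a_{i,v}$, where $i'$ is $i$ with the items of index at least $v$ deleted. This proves the norm bound.

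If $q$ items were deleted, this copy has weight at most $e^{1-q\sigma}$ times that of $i'$, because $3R\Gamma n^{-2}\le1$. For given $i',v,q$ there are at most $(n^4N)^q$ such copies. Their total weight, relative to the correct copies, is thus at most
$$en\sum_{q\ge1}(n^4Ne^{-\sigma})^q\le n^{-4}.$$
The gradients therefore differ by at most $4\Gamma n^{-4}\le1/n$. The last bound follows because $|\tilde\Phi(0)|\le\Gamma R$ and $\tilde\Phi$ is $2\Gamma$-Lipschitz. □

In particular, the hard instances satisfy Assumption 3.1.

**Lemma 5 (The counter must finish).** *Under Assumption 3.3, take either counter, any mask and any admissible $U$. For Counter I, assume also $\alpha\le\tau/\lambda$. If $z_n\le1$, then $(x,y)$ is neither $\varepsilon$-stationary nor $\varepsilon$-gap-stationary for the Bellman penalty.*

*Proof.* Put $\theta=y(-\mid s_0)$ and
$$D=Q^\star_x(s_0,+)-Q^\star_x(s_0,-)=\gamma\tau\big(8\Gamma R+\tilde\Phi(z)\big).$$
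By Lemma 4 and the choice of $m$, we have $D\ge2\tau$ and $\lambda\rho_0D\le1/2$.

If $\theta\le1/2$, then
$$\partial_\theta F=-1+\lambda\rho_0\Big(D+\tau\log\frac\theta{1-\theta}\Big)\le-\frac12.$$
Both $\|G^y\|$ and the linearized gap are then at least $1/4$.

Now let $\theta>1/2$. The optimal probability is $\theta^\star=1/(1+e^{D/\tau})\le1/4$. The state $s_0$ contributes
$$w=\lambda\rho_0(\theta-\theta^\star)\frac\gamma\Gamma\,U\nabla\tilde\Phi(z)$$
to $\nabla_xF$. The other states contribute a vector of norm at most $2\lambda(\rho(s_+)+\rho(s_-))=\varepsilon$. By Fact 2, it suffices to show $\|G(w)\|>2\varepsilon$.

For Counter I, Lemmas 1 and 4 give an unsaturated $v$ whose block of $w$ is $-gu_v$, with $g\ge500m\varepsilon$. Apply (1) to that block, with $\beta=\eta/2$ and $r/\alpha\ge2\ell\Gamma$. This gives $\|G(w)\|\ge\min\{4\varepsilon,1\}$.

For Counter II, Lemmas 3 and 4 give $\|w\|\ge28\varepsilon$. Let $r=3R\tau\Gamma$. If $\|z\|\ge R$, then $\langle w,x\rangle\ge0$. Otherwise $|\langle w,x\rangle|\le r\|w\|/3$, because $w$ lies in the range of $U$. So (1) applies with $\beta=2/3$, and (6) gives $\|G(w)\|\ge\min\{6\varepsilon,1/180\}$.

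Both bounds exceed $2\varepsilon$ when $c$ is small. □

**Theorem 1 (Bellman-penalty lower bound).** *Under Assumptions 3.1–3.3, every deterministic algorithm that finds an $\varepsilon$-stationary or $\varepsilon$-gap-stationary point of $f+\lambda p_{\rm bel}$ needs*
$$\Omega\Big(\frac1{\tau\varepsilon\,\log^7(1/(\tau\varepsilon))}\Big)$$
*queries on some four-state instance with linear $f$. This holds in each of the following settings:*

1. *$\alpha\le\tau/\lambda$, $X$ is a product of balls, and $\log|\mathcal A|=O(\iota^2)$;*
2. *$\alpha\le1/\lambda$, and $X$ is a single ball.*

*The same bound holds for randomized algorithms with success probability $1/2$, if answers may have adversarial errors of size $(\tau\varepsilon)^\kappa$. Errors are measured entrywise for the table and in norm for the vector. Constants depend only on $\gamma,\kappa$.*

*Proof.* Use Counter I in the first setting, where there are at most $2nN^m=e^{O(\iota^2)}$ actions per state. Use Counter II in the second. Renumber the coordinates in order as $1,\dots,T$, where $n/2\le T\le n$. By (6), it suffices to defeat $T-1$ queries.

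The known data do not depend on $U$ or the mask. By (2), write query $q$ as $(x_q,\nu'_q)$, and call the output $x_T$. The *truncated answer* to query $q$ keeps only $a_{i,0}$ and the summands with $v<q$ in (5). It depends only on $u_1,\dots,u_q$ and the mask at indices below $q$.

The truncated table is exact if $\langle u_v,x_q\rangle=0$ for all $v\ge q$. The truncated vector omits
$$\frac1\Gamma U\sum_{v\ge q}\sum_{l\in[N]}\chi_v(l)\,M_{q,v}(l).\tag{10}$$
Here $M_{q,v}(l)$ is the sum of $\nu'_q(i,\omega)\,a_{i,v}$ over the copies that have $v\in I_i$, label $\omega_v=l$, and all earlier labels correct. It lies in $\mathrm{span}(e_v,e_{v+1})$ and is determined by $\nu'_q$ and $\omega^\star_1,\dots,\omega^\star_{v-1}$.

*Deterministic algorithms.* Give each ball dimension $2n$. On receiving query $v$, choose an admissible $u_v$ orthogonal to $x_1,\dots,x_v$ and to the earlier columns. Return the truncated answer.

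Next choose $\chi_v$ so that $\sum_l\chi_v(l)M_{q,v}(l)=0$ for every $q\le v$. These conditions say that $\chi_v$ is orthogonal to a subspace of dimension at most $2n$. Let $\Pi$ be the projector onto that subspace. Its trace is at most $2n$, so some $l$ has $\Pi_{ll}=\|\Pi e_l\|^2\le2n/N$. Set
$$\omega_v^\star=l,\qquad\chi_v=\frac{e_l-\Pi e_l}{1-\Pi_{ll}}.$$
Entry $l$ equals 1, and the others are at most $2\sqrt{2n/N}\le n^{-2}$ in absolute value.

After the output, choose $u_T$ and the last part of the mask in the same way. All answers are exact for the resulting instance. The output has $\langle u_T,x_T\rangle=0$, so it fails by Lemma 5.

*Randomized algorithms.* Draw independent uniform labels, set $\chi_v=e_{\omega_v^\star}$, and draw an admissible $U$ uniformly. Run the algorithm on truncated answers.

Query $q$, or the output when $q=T$, depends on $U$ only through $u_1,\dots,u_{q-1}$. Hence $\langle u_v,x_q\rangle\to0$ in probability for all $v\ge q$ as the dimensions grow. In large enough dimension, with probability at least $0.95$, every table is within tolerance and the output's last coordinate is at most 1.

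For $v\ge q$, the array $M_{q,v}$ is independent of $\omega_v^\star$, and $\sum_l\|M_{q,v}(l)\|\le\Gamma H$. So (10) has expected norm at most $nH/N$. By (6), $(\tau\varepsilon)^\kappa\ge n^{-2\kappa}$. Markov's inequality and a union bound show that all vector answers are within tolerance, except with probability $H/n^4\le0.05$.

Let the oracle return the truncated answer when it is within tolerance, and the exact answer otherwise. By Lemma 5, the algorithm fails with probability at least $0.9$. Averaging gives a fixed hard instance. □

For the upper bounds, note that every minimizer of $F(x,\cdot)$ has positive entries. Indeed, $F(x,\cdot)$ is a $C^1$ function plus the terms $h(y_s)$ with smooth positive weights. Mixing a boundary policy with a fraction $t$ of the uniform policy gains order $t\log(1/t)$ and costs $O(t)$. At a minimizer, both $G^y$ and the linearized gap vanish.

**Theorem 2 (Bellman-penalty upper bound).** *Under Assumptions 3.1–3.2, for $\varepsilon\le1$, a deterministic algorithm meets both criteria for the Bellman penalty with $O(\lambda H^3\tau^{-1}\varepsilon^{-2})$ queries.*

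*Proof.* Alternate exact minimization in $y$ with a projected gradient step in $x$ of size $1/L$. By Fact 1, $\nabla_x^2F\preceq LI$. By the descent lemma and Fact 2, each gradient step lowers $F$ by at least $\|G^x\|^2/(2L)$. The objective starts at most 1 and is nonnegative, so $\|G^x\|\le\varepsilon$ within $2L/\varepsilon^2+1$ rounds. □

**Theorem 3 (Value-penalty upper bound).** *Under Assumptions 3.1–3.2, for $\varepsilon\le1$, a deterministic algorithm for the value penalty uses*
$$O\Big(\frac{\lambda^3H^4}{\varepsilon^3\varepsilon'}+\frac{\lambda^2H^2}{\varepsilon^2}\log^3\frac{2H}\tau\Big)$$
*queries. With $\varepsilon'=\varepsilon$ its output is $\varepsilon$-gap-stationary. With $\varepsilon'=\alpha\varepsilon^2$ its output is $\varepsilon$-stationary.*

*Proof.* For fixed $y$, the function $\varphi=F(\cdot,y)$ is convex, $L$-smooth and $M$-Lipschitz, with $M=2\lambda H$. Set
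$$r=\frac{\varepsilon'}{64\lambda H^2},\qquad\mu=\frac\varepsilon{16r}.$$

*Descent.* At the current $x$, let $y$ minimize $F(x,\cdot)$. Let $x_0^\star$ minimize $\varphi_0=\varphi+\frac\mu2\|\cdot-x\|^2$ over $X$. By Fact 3, $O(M^2/\varepsilon^2)$ queries give $x'$ with value error at most $\mu r^2/2$.

If $\|x'-x\|>2r$, then $\varphi(x')\le\varphi(x)-\mu r^2$, and we repeat from $x'$. This happens at most $16/(\varepsilon r)$ times, which accounts for the first term. When it stops, $\|x_0^\star-x\|\le3r$. Freeze $x$ and $y$.

*Refinement.* Put $J=\lceil\log_2(2H/\tau)\rceil$ and $r_i=2^{-i}r/(6J)$. For $i=0,\dots,J$, compute $c_{i+1}\in X$ within $r_i$ of the minimizer $x_i^\star$ of $\varphi_i$, and set
$$\varphi_{i+1}=\varphi_i+2^i\mu\|\cdot-c_{i+1}\|^2.$$
The quadratic part of $\varphi_i$ has curvature at least $2^i\mu$ and center in $X$. Each stage therefore costs $O(M^2J^2/\varepsilon^2)$ queries, which accounts for the second term. Output $(\hat x,y)$, where $\hat x=c_{J+1}$.

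*The $x$-block.* The optimality conditions and convexity give
$$\langle x_{i+1}^\star-c_{i+1},\,x_{i+1}^\star-x_i^\star\rangle\le0.$$
So $x_{i+1}^\star$ is within $r_i$ of both $x_i^\star$ and $c_{i+1}$. Consequently $\|x_J^\star-c_{i+1}\|\le2r_i$, and both $x_J^\star$ and $\hat x$ are within $4r$ of $x$.

At $x_J^\star$, the quadratic part of $\varphi_J$ has gradient norm at most
$$4\mu r+\sum_{i<J}2^{i+2}\mu r_i\le5\varepsilon/16.$$
Hence $\|G^x(x_J^\star,y)\|\le5\varepsilon/16$. Since $1/\alpha\le L$, the map $G^x$ is $3L$-Lipschitz in $x$. Also $3Lr_J\le\varepsilon/16$. Thus $\|G^x(\hat x,y)\|\le\varepsilon/2$.

*The $y$-block.* Up to a constant, $F(\hat x,\cdot)-F(x,\cdot)$ is $-\lambda$ times the unregularized return of a reward bounded by $4r$. Since $y$ minimizes $F(x,\cdot)$, the policy-gradient formula gives
$$\max_{y'}\langle\nabla_yF(\hat x,y),y-y'\rangle\le8\lambda H^2r=\varepsilon'/8.$$
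Fact 2 then gives $\|G^y\|^2\le\varepsilon'/(8\alpha)$. Both claims follow. □

**Corollary 1 (Exponential separation).** *Fix $\gamma$ and $\lambda$, let $\tau\to0$, and set $\varepsilon=\log^{-3}(1/\tau)$. Use either stationarity with $\alpha=1/\lambda$, or gap-stationarity with any $\alpha\in[1/L,1/\lambda]$. Under Assumptions 3.1–3.2, the deterministic query complexity is $\tilde\Theta(1/\tau)$ for the Bellman penalty and $O(\log^{15}(1/\tau))$ for the value penalty.*

*Proof.* Assumption 3.3 holds for small $\tau$. Substitute into Theorems 1–3. □

## 4 Discussion: consequences and limitations

**What a better tracker can achieve.** The first setting of Theorem 1 covers stepsizes of order $\tau/\lambda$, the scale suggested by a smoothness analysis. There $\log|\mathcal A|$ is only polylogarithmic in $1/(\tau\varepsilon)$. So no method in this query model has a dimension-free Bellman-penalty guarantee of the form
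$$\mathrm{poly}(\lambda,1/\varepsilon,\log|\mathcal A|)\cdot\tau^{-b}\qquad\text{with }b<1.$$
To see this, take $\varepsilon$ as in Corollary 1.

**Choosing a penalty.** The two penalties vanish on the same set, but their approximate stationary points differ. The value penalty allows $y$ to be frozen while a convex problem in $x$ is solved. The Bellman penalty keeps $Q^\star_x$ inside the objective even after $y$ is frozen. At low temperature this favors the value penalty in worst-case query cost.

**Limitations and extensions.**

1. The Bellman bounds differ by a factor $\lambda/\varepsilon$ and logarithms. For fixed $\lambda$ and $\varepsilon$, Theorem 1 covers temperatures only down to $\exp(-\Theta((\lambda/\varepsilon)^{2/5}))$.
2. The dimension of the hard instances grows with $1/(\tau\varepsilon)$. The single-ball construction also uses exponentially many actions.
3. A query returns one averaged gradient. The full Jacobian would reveal $\phi$ at once. Randomized algorithms with exact answers are not covered.
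4. For the full Euclidean mapping $G$ at a stepsize of order $\tau/\lambda$, the lower bound holds, but Theorem 3 gives no separation.
5. The upper bounds count queries and treat minimization over $y$ as free. In Theorem 3, this step is one regularized MDP solve when $f$ is an affine function of a discounted return.

## 5 Conclusion

For affine rewards and the stated parameter range, the Bellman penalty requires a number of policy evaluations nearly linear in $1/\tau$, however well the follower is tracked. Under the criteria of Corollary 1, the value penalty requires only polylogarithmically many. The temperature dependence noted in [1] is therefore, up to logarithms, at least linear for any method in this query model that keeps the Bellman penalty.

## References

[1] Anonymous. Single-loop penalty methods for bilevel reinforcement learning. Submitted to Agents4Science, 2025.

[2] H. Shen, Z. Yang and T. Chen. Principled penalty-based methods for bilevel reinforcement learning and RLHF. *JMLR*, 26, 2025.

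[3] S. Zeng, S. Bhatt, S. Ganesh and A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399, 2026.

[4] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[6] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.

[7] G. Kornowski and O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.

[8] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[9] P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3), 1994.

[10] D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM Journal on Optimization*, 29(3), 2019.

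[11] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[12] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[13] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.
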